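# A Short Proof of the Facet Theorem for Generalized Node-Separator Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Álvarez-Miranda, Ljubić and Mutzel modeled the *Maximum Weight Connected Subgraph Problem* by generalized node-separator inequalities. They proved that such an inequality defines a facet of the connected subgraph polytope if the digraph is strongly connected, the separator is minimal, and the nodes on the target side of the separator induce a strongly connected subgraph. We give a self-contained proof of this theorem in two short steps. For strongly connected digraphs, the same argument leads to a necessary and sufficient condition. We also revisit their comparison of LP relaxations. The claimed equivalence with the Prize-Collecting Steiner Tree model fails on a path with three nodes, and we prove the remaining parts of the comparison.

## 1 Introduction

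In the *Maximum Weight Connected Subgraph Problem* (MWCS) one selects a connected set of nodes of largest total weight in a graph or digraph. The problem appears, for example, in the analysis of biological networks [4, 6] and in forest planning [5].

Dittrich et al. [6] solved the MWCS through the *Prize-Collecting Steiner Tree Problem* (PCStT), using the arc-based model of [9]. Backes et al. [4] worked with node variables and cycle constraints. Node separators were used to impose connectivity in [5, 8]. Álvarez-Miranda, Ljubić and Mutzel [1] lifted the separator constraints to the *generalized node-separator inequalities* and gave sufficient conditions for these to define facets [1, Proposition 4]. This facet theorem is our subject. The variant with a prescribed root is treated in [2].

Related results are known for undirected graphs without root variables. Nowozin and Lampert [12] obtained facets from minimal separators, and Wang, Buchanan and Butenko [14] showed that, in connected graphs, minimality is both necessary and sufficient. Moura, Yaman and Leus [10] studied a wider class of inequalities, and Andres et al. [3] characterized the separator facets of multi-separator polytopes. These results concern other polytopes, and the only earlier proof of the facet theorem that we know is the original one.

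**Our Contribution:** The proof in [1] uses a separate dimension lemma and determines the coefficients of an unknown equation group by group. It treats the target side of the separator first, then distinguishes three cases on the other side, and then needs five further steps. We keep its first step and replace the others by one observation: *single nodes and suitably chosen single arcs are either tight, or become tight when the whole target side is added*. This gives the facet theorem (Proposition 2), without the assumption of [1] that the target side has at least two nodes. A variation of the proof decides exactly which of the inequalities define facets when the digraph is strongly connected (Proposition 3).

The other main theoretical claim of [1] is a comparison of four LP relaxations [1, Proposition 3]. It cannot be proved as stated, because the equality it asserts between the separator relaxation and the projected PCStT relaxation is false. Proposition 1 gives a counterexample and proves the rest. Rehfeldt, Franz and Koch [13] compare such relaxations in depth. As we recall, they also find the separator model to be the weaker one, and we claim no priority for this fact.

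Sections 2 and 3 introduce the problem and the models, and Section 4 contains the results. The facet proof in Section 4.2 does not depend on the comparison in Section 4.1.

## 2 The Maximum Weight Connected Subgraph Problem

Throughout, $G=(V,A)$ is a loopless digraph with $n$ nodes, and $G[S]$ is the subgraph induced by $S\subseteq V$. We call $G$ *strong* if it is strongly connected.

**Definition 1** *A* solution *is a pair $(r,S)$ with $r\in S\subseteq V$ such that the* root *$r$ reaches every node of $S$ in $G[S]$. Given weights $p:V\to\mathbb Q$, the MWCS asks for a solution maximizing $\sum_{v\in S}p_v$.*

We identify $(r,S)$ with the vector $(\mathbf x,\mathbf y)\in\{0,1\}^{2n}$ in which $\mathbf x$ indicates $r$ and $\mathbf y$ indicates $S$.

## 3 MIP Formulations for the MWCS

**Notation and Preliminaries:** We write $y(B)=\sum_{v\in B}y_v$, and similarly for other vectors. The arcs entering and leaving a node set $B$ form $\delta^-(B)$ and $\delta^+(B)$. The nodes outside $B$ with an arc into $B$ form $D^-(B)$.

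For $k\ne\ell$, a set $N\subseteq V\setminus\{k,\ell\}$ is a *$(k,\ell)$ separator* if $G-N$ has no $(k,\ell)$-path. We allow $\ell$ to be unreachable from $k$ already in $G$, which cannot happen in a strong digraph. A set is an *$\ell$-separator* if it is a $(k,\ell)$ separator for some $k$. It is a *minimal $\ell$-separator* if it is an inclusion-minimal $(k,\ell)$ separator for some $k$. In particular, this covers the sets that are inclusion-minimal among all $\ell$-separators.

Given $\ell$ and an $\ell$-separator $N$, we put
$$W=W_{N,\ell}=\{v\in V\setminus N \mid v \text{ reaches } \ell \text{ in } G-N\},\qquad U=V\setminus(N\cup W).$$
Then $\ell\in W$, and no arc leads from $U$ to $W$. We call $W$ the *target side*.

All models below have binary variables and maximize $\sum_v p_vy_v$.

### 3.1 The Arc-Based Model

Add a node $\rho$ with arcs $(\rho,v)$ for $v\in V$, and introduce a variable $z_{uv}$ for every arc. The model $(PCStT)$ of [9] has the constraints
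$$z(\delta^+(\rho))=1,\qquad z(\delta^-(v))=y_v\quad(v\in V),\qquad z(\delta^-(B))\ge y_\ell\quad(\ell\in B\subseteq V).\tag{1}$$
Under these equations the objective used in [1] equals $\sum_v p_vy_v$. The arcs from $\rho$ to nodes without outgoing arcs are omitted in [1], which affects none of our arguments.

### 3.2 The Node-Based Models

Three models are built from the following constraints:
$$x(V)=1,\qquad 0\le x_v\le y_v\le 1\quad(v\in V),\tag{2}$$
$$y(D^-(v))+x_v\ge y_v\quad(v\in V),\tag{3}$$
$$y(C)-x(C)-y(D^-(C))\le |C|-1\quad(C\text{ a directed cycle}),\tag{4}$$
$$y(N)-x(N)\ge y_\ell+x_k-1\quad(N\text{ a }(k,\ell)\text{ separator}),\tag{5}$$
$$y(N)+x(W_{N,\ell})\ge y_\ell\quad(\ell\in V,\ N\text{ an }\ell\text{-separator}).\tag{gNSep}$$
The model $(CYCLE)$ of [4] consists of (2), (3) and (4). The models $(CUT_{k\ell})$ and $(CUT)$ of [1] consist of (2), (3), (5) and of (2), (gNSep), respectively.

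Every solution satisfies (gNSep), because a path to $\ell$ from a root outside $W_{N,\ell}$ meets $N$. The following form of these inequalities is used by El-Kebir and Klau [7].

**Observation 1** *Constraints (2) and (gNSep) imply $y(D^-(B))+x(B)\ge y_\ell$ for all $\ell\in B\subseteq V$.*

Indeed, if $B\cup D^-(B)=V$, the left-hand side is at least $x(V)=1$. Otherwise $N=D^-(B)$ is an $\ell$-separator with $W_{N,\ell}\subseteq B$.

Consider a binary point of $(CUT)$ and a selected node $\ell$. Let $B$ consist of the selected nodes that reach $\ell$ through selected nodes. Then $y(D^-(B))=0$, so Observation 1 puts the root in $B$. Hence the binary points of $(CUT)$ are exactly the solutions.

## 4 Polyhedral Study

The *connected subgraph polytope* $\mathscr P\subseteq\mathbb R^{2n}$ is the convex hull of all solutions.

### 4.1 Comparison of the LP Relaxations

Let $\mathscr P_{\rm LP}(\cdot)$ and $v_{\rm LP}(\cdot)$ denote the polytope and the value of an LP relaxation. Let $\mathscr Q$ be the projection of $\mathscr P_{\rm LP}(PCStT)$ to the $(\mathbf x,\mathbf y)$ space, where $x_v=z_{\rho v}$. The equality asserted in [1] is $\mathscr Q=\mathscr P_{\rm LP}(CUT)$.

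**Proposition 1**

1. *For every digraph, $\mathscr Q\subseteq\mathscr P_{\rm LP}(CUT)\subseteq\mathscr P_{\rm LP}(CUT_{k\ell})\cap\mathscr P_{\rm LP}(CYCLE)$.*
2. *For the bidirected path on three nodes, $\mathscr Q\ne\mathscr P_{\rm LP}(CUT)$.*
3. *For every odd $n\ge5$, some instance has $v_{\rm LP}(CYCLE)/v_{\rm LP}(CUT)\ge n/4$.*
4. *For the bidirected path on five nodes, $\mathscr P_{\rm LP}(CUT_{k\ell})$ and $\mathscr P_{\rm LP}(CYCLE)$ are incomparable. Hence both strictly contain $\mathscr P_{\rm LP}(CUT)$.*

*Proof.* 1. We argue as in [1]. Points of $\mathscr Q$ satisfy (2) by the equations in (1). An arc entering $N\cup W$ either ends in $N$ or leads from $\rho$ to $W$. Therefore $y_\ell\le z(\delta^-(N\cup W))\le y(N)+x(W)$.

Next consider a point of $\mathscr P_{\rm LP}(CUT)$. Observation 1 with $B=\{v\}$ gives (3). With $B=C$, and after adding $1\ge y_v$ for all $v\in C\setminus\{\ell\}$, it gives (4). Finally, (5) follows from (gNSep) and $x(W)\le1-x(N)-x_k$.

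2. Number the nodes $1,2,3$ along the path. Adding the cut constraints for $1\in\{1,2\}$ and $3\in\{2,3\}$ shows that every point of $\mathscr Q$ satisfies
$$y_1+y_3\le(z_{\rho1}+z_{\rho2}+z_{32})+(z_{\rho2}+z_{\rho3}+z_{12})=1+y_2 .$$
The only inequalities (gNSep) are $y_2+x_1\ge y_1$ and $y_2+x_3\ge y_3$. So the point $\mathbf x=(\frac12,0,\frac12)$, $\mathbf y=(1,\frac12,1)$ lies in $\mathscr P_{\rm LP}(CUT)\setminus\mathscr Q$. For $p=(1,-1,1)$ the two LP values differ as well.

3. Let $n=2m+1$. Take the bidirected tree with edges $cv_j$ and $v_jw_j$ for $j=1,\dots,m$. Give $c$ the weight $-2m$ and all other nodes the weight $1$. Observation 1 yields $y_{v_j}+y_{w_j}\le2y_c+2x(\{v_j,w_j\})$. Summing over $j$ gives $v_{\rm LP}(CUT)\le2$, and the solution $(v_1,\{v_1,w_1\})$ attains this value.

Now set $x_{v_1}=y_{v_1}=1$, $y_c=0$, all other $y$-values to $\frac12$, and all other $x$-values to $0$. Then $y_v-x_v\le\frac12$ for all $v$, every node has a neighbor with $y$-value at least $\frac12$, and all cycles have two nodes. Thus (3) and (4) hold. The objective value is $n/2$.

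4. Take $m=2$ in this tree. The point just constructed violates (5) for $k=v_1$, $\ell=v_2$, $N=\{c\}$.

For the other direction, set $x_{v_1}=x_{w_1}=y_c=\frac12$, all other $y$-values to $1$, and all other $x$-values to $0$. Every node has a neighbor with $y$-value $1$, so (3) holds. Separators are nonempty and $x_v\le\frac12\le y_v-x_v$ for all $v$, so (5) holds. However, (4) fails for $C=\{v_2,w_2\}$. □

The argument for equality in [1] routes one flow to each node and lets $z_{uv}$ be the largest of these flows on $(u,v)$. In our three-node example this gives $z_{12}=z_{32}=\frac12$, which breaks the equation $z(\delta^-(2))=y_2$.

### 4.2 Facets of the Connected Subgraph Polytope

Fix a node $\ell$ and an $\ell$-separator $N$, and let
$$f(\mathbf x,\mathbf y)=y(N)+x(W)-y_\ell .$$
We call a solution *tight* if $f$ vanishes on it. We use the standard indirect method [11], as does [1], and Step 1 below is essentially the first step of the proof given there.

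**Proposition 2** (Álvarez-Miranda, Ljubić and Mutzel [1]) *If $G$ is strong, $N$ is a minimal $\ell$-separator and $G[W]$ is strong, then (gNSep) defines a facet of $\mathscr P$.*

*Proof.* Let $N$ be a minimal $(k,\ell)$ separator. Each $v\in N$ lies on a $(k,\ell)$-path with no other node in $N$. On this path the successor of $v$ is in $W$, and its predecessor is in $U$, since otherwise $k\in W$. As $G$ is strong, we can therefore choose for every $v\notin W$ an arc $(u,v)$, with $u\in U$ whenever $v\in N$.

Let $g=\mathbf a\mathbf x+\mathbf b\mathbf y$ vanish on all tight solutions. We claim that $g$ is a multiple of $f$. Replacing $g$ by $g+b_\ell f$, we may assume $b_\ell=0$, and we must show $g=0$.

*Step 1.* Since $G[W]$ is strong, we can grow the solution $(\ell,\{\ell\})$ into $(\ell,W)$ one node at a time. All solutions on the way are tight. Hence $b_w=0$ for all $w\in W$.

*Step 2.* Let $(r,S)$ be a single node $(v,\{v\})$ or a chosen arc $(u,\{u,v\})$. If $S\subseteq U$, it is tight. Otherwise $S$ has exactly one node outside $U$, which lies in $N$ or is a root in $W$. This node lies in $W$ or has an arc into $W$, and $G[W]$ is strong, so $(r,S\cup W)$ is a solution. It is tight because $y(N)+x(W)=1=y_\ell$. By Step 1, adding $W$ does not change the value of $g$. So $g$ vanishes on $(r,S)$ in both cases, that is,
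$$a_v+b_v=0\quad\text{for all }v\in V,\qquad a_u+b_u+b_v=0\quad\text{for all chosen arcs }(u,v).$$
Thus $b_v=0$ also for $v\notin W$, and then $\mathbf a=0$. This proves the claim.

The tight solutions therefore have rank $2n-1$. They lie in the hyperplane $x(V)=1$, so their face has dimension $2n-2$, while $\dim\mathscr P\le2n-1$. The face is proper, because $f=|N|>0$ on the solution $(\ell,V)$. Hence it is a facet. □

This completes the proof of the facet theorem. The same two steps also lead to an exact condition. Call a path *inner* if it starts in $N\cup W$ and all its later nodes lie in $W$. A path may consist of a single node.

**Proposition 3** *Let $G$ be strong and let $N$ be an $\ell$-separator. Then (gNSep) defines a facet of $\mathscr P$ if and only if*

*(i) every node of $N$ has an in-neighbor in $U$ and an out-neighbor in $W$, and*

*(ii) for every $w\in W\setminus\{\ell\}$, some node $r$ is the start both of an inner path to $w$ and of an inner path to $\ell$ that avoids $w$.*

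*Proof.* Assume (i) and (ii), and follow the previous proof. Condition (i) and the strong connectivity of $G$ provide the chosen arcs. For Step 1, let $S$ be the union of the two paths in (ii). Both $(r,S)$ and $(r,S\setminus\{w\})$ are tight solutions, so $b_w=0$. In Step 2, add an inner path to $\ell$ from the node of $S\setminus U$, instead of all of $W$. Such a path exists by (i) and the definition of $W$. The rest is unchanged.

Conversely, assume that (gNSep) defines a facet. The single nodes, together with one arc into each node, span $\mathbb R^{2n}$. Hence the tight solutions have rank $2n-1$, and only multiples of $f$ vanish on them. It thus suffices to find, whenever (i) or (ii) fails, a nonzero linear form without $y_\ell$ that vanishes on all tight solutions.

A tight solution $(r,S)$ with $\ell\notin S$ has $r\in U$ and avoids $N$, so $S\subseteq U$. If $\ell\in S$, then either $r\in W$ and $S\cap N=\emptyset$, or $r\notin W$ and $S\cap N$ is a single node. The *gate* of the solution is $r$ in the first case and that single node in the second. Since $W$ can be entered only from $N$, the gate reaches every node of $S\cap W$ by an inner path in $G[S]$.

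If $v\in N$ has no out-neighbor in $W$, it is never a gate, so $y_v$ vanishes on all tight solutions. If $v\in N$ has no in-neighbor in $U$, it is the root of every tight solution containing it, since a path from a root in $U$ would stay in $U$ until it reaches $v$. So $y_v-x_v$ vanishes on all tight solutions.

Finally, let (ii) fail for $w$, and let $B$ be the set of nodes with an inner path to $w$. Every inner path from $B$ to $\ell$ contains $w$. Hence a tight solution contains $w$ exactly when it has a gate in $B$. So $y_w-x(B\cap W)-y(B\cap N)$ vanishes on all tight solutions. □

For example, take the directed cycle $k\to v\to w\to\ell\to k$ and the minimal separator $N=\{v\}$. Then $W=\{w,\ell\}$ and (ii) fails, so the assumption on $G[W]$ cannot simply be dropped from Proposition 2. After adding the arc $(v,\ell)$, condition (ii) holds with $r=v$. The inequality then defines a facet although $G[W]$ is still not strong.

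## 5 Conclusion

The facet theorem of [1] reduces to two steps: the coefficients $b_w$ vanish on the target side, and single nodes and single arcs then determine all the others. For strong digraphs the argument extends to an exact characterization. The separator relaxation is at least as strong as the two other node-based relaxations, but it can be strictly weaker than the arc-based one.

## References

1. Álvarez-Miranda, E., Ljubić, I., Mutzel, P.: The maximum weight connected subgraph problem. In: M. Jünger, G. Reinelt (eds.) Facets of Combinatorial Optimization, pp. 245–270. Springer (2013)
2. Álvarez-Miranda, E., Ljubić, I., Mutzel, P.: The rooted maximum node-weight connected subgraph problem. In: CPAIOR 2013, *LNCS*, vol. 7874, pp. 300–315. Springer (2013)
3. Andres, B., Di Gregorio, S., Irmai, J., Naumann, L.F., Zhao, S.: The canonical facets of multi-separator polytopes. arXiv:2608.16861 (2026)
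4. Backes, C., et al.: An integer linear programming approach for finding deregulated subgraphs in regulatory networks. Nucleic Acids Research **40**(6), e43 (2012)
5. Carvajal, R., Constantino, M., Goycoolea, M., Vielma, J.P., Weintraub, A.: Imposing connectivity constraints in forest planning models. Operations Research **61**(4), 824–836 (2013)
6. Dittrich, M., Klau, G., Rosenwald, A., Dandekar, T., Müller, T.: Identifying functional modules in protein-protein interaction networks: an integrated exact approach. Bioinformatics **24**, i223–i231 (2008)
7. El-Kebir, M., Klau, G.W.: Solving the maximum-weight connected subgraph problem to optimality. arXiv:1409.5308 (2014)
8. Fügenschuh, A., Fügenschuh, M.: Integer linear programming models for topology optimization in sheet metal design. Mathematical Methods of Operations Research **68**(2), 313–331 (2008)
9. Ljubić, I., Weiskircher, R., Pferschy, U., Klau, G., Mutzel, P., Fischetti, M.: An algorithmic framework for the exact solution of the prize-collecting Steiner tree problem. Mathematical Programming **105**, 427–449 (2006)
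10. Moura, P.F.S., Yaman, H., Leus, R.: On the connected (sub)partition polytope. arXiv:2401.01716 (2024)
11. Nemhauser, G.L., Wolsey, L.A.: Integer and Combinatorial Optimization. Wiley (1988)
12. Nowozin, S., Lampert, C.H.: Global connectivity potentials for random field models. In: CVPR 2009, pp. 818–825. IEEE (2009)
13. Rehfeldt, D., Franz, H., Koch, T.: Optimal connected subgraphs: Integer programming formulations and polyhedra. Networks **80**(3), 314–332 (2022)
14. Wang, Y., Buchanan, A., Butenko, S.: On imposing connectivity constraints in integer programs. Mathematical Programming **166**, 241–271 (2017)
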